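\documentclass[preprint,11pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{hyperref}

\newcommand{\bd}{\mathbf d}
\newcommand{\be}{\mathbf e}
\newcommand{\bq}{\mathbf q}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\zero}{\mathbf 0}
\newcommand{\calo}{\mathcal O}
\newcommand{\calf}{\mathcal F}
\newcommand{\cali}{\mathcal I}
\newcommand{\calu}{\mathcal U}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\wt}{\widetilde}
\newcommand{\av}[1]{\langle #1 \rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}

\journal{-}

\begin{document}

\begin{frontmatter}

\title{A randomized homogeneous Rayleigh quotient iteration for exact sampling of Hermitian spectral measures}
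\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The limit of the Rayleigh quotient iteration is hard to predict from its starting vector.
For Hermitian matrices and self-adjoint operators, we use homogeneous coordinates to construct a randomized iteration, with one complex shifted solve per step, whose limit has an explicit law.
In exact arithmetic, from every unit starting vector in the domain, the Rayleigh quotients converge to an exact sample of the spectral measure of that vector.
In particular, each eigenspace is reached with probability equal to the squared cosine of its initial angle.
The expected number of solves that reduce the residual by a factor $\eps$ is at most $7\log(1/\eps)+8$, regardless of the dimension and the gaps.
We also bound this number from both sides in terms of the entropy of the spectral measure: it is $o(\log(1/\eps))$ if and only if the measure has information dimension zero.
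For matrices of a fixed order it is at most $(2+o(1))\log(1/\eps)/\log\log(1/\eps)$, uniformly in the matrix and the starting vector.
Inexact solves, a cubically convergent variant, and Hermitian definite pencils are treated as well.
\end{abstract}

\begin{keyword}
Homogeneous Rayleigh quotient \sep Rayleigh quotient iteration \sep spectral measure \sep martingale \sep entropy \sep generalized eigenvalue problem
\MSC 65F15 \sep 65C05 \sep 47B25 \sep 60G42
\end{keyword}

\end{frontmatter}

\section{Introduction} \label{sec:intro}
Consider a Hermitian matrix $A$ of order $n$ and a unit vector $\bu$, with Rayleigh quotient and residual norm
\begin{equation} \label{rq}
\theta = \bu^*\!A\bu, \qquad \sigma = \|A\bu-\theta\bu\|.
\end{equation}
The Rayleigh quotient iteration (RQI) replaces $\bu$ by a normalized multiple of $(A-\theta I)^{-1}\bu$.
For real symmetric matrices it converges to an eigenvector from almost every start, and the final convergence is cubic \cite[Ch.~4]{Par98}, \cite{BS89}.
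It is much harder to say \emph{which} eigenvector is found.
The basins of attraction depend on the eigenvalues, and they deteriorate when gaps are small \cite{PS95,ASVM04,FGS23}.

The starting vector itself suggests what the answer ought to be.
Let $P_J$ be the spectral projector of $A$ for a Borel set $J\subset\R$, and write $P_\lambda$ when $J=\{\lambda\}$.
The \emph{spectral measure} of $\bu$,
\begin{equation} \label{measure}
\mu(J) = \|P_J\,\bu\|^2,
\end{equation}
is a probability measure with mean $\theta$ and standard deviation $\sigma$.
It gives each eigenvalue the squared cosine of the angle between $\bu$ and the eigenspace.
We ask whether an iteration that needs one shifted solve per step, as RQI does, can select its limit according to $\mu$, and how fast such an iteration can be.

Our starting point is the homogeneous Rayleigh quotient of Ferrandi and Hochstenbach \cite{FH24}.
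For a vector $\bw$, this is the point $(\alpha_1,\alpha_2)$ of the real projective line that minimizes $\|\alpha_1\bw-\alpha_2A\bw\|$ under $\alpha_1^2+\alpha_2^2=1$.
They show that it satisfies the nonlinear Galerkin condition
\begin{equation} \label{galerkin}
(\alpha_2A-\alpha_1I)\,\bw \perp (\alpha_1A+\alpha_2I)\,\bw.
\end{equation}
The two factors in \eqref{galerkin} have another property, which holds for every normalized pair $(\alpha_1,\alpha_2)$:
\begin{equation} \label{pyth}
(\alpha_1t+\alpha_2)^2+(\alpha_2t-\alpha_1)^2 = |t-i|^2, \qquad t\in\R.
\end{equation}
If $\bw=(A-iI)^{-1}\bu$, then the two vectors in \eqref{galerkin} share out the weight of each eigencomponent of $\bu$, without gain or loss.
We may therefore continue with one of them at random, and preserve $\mu$ on average.
The issue is to choose the shift, the scale, and the pair $(\alpha_1,\alpha_2)$ so that this process converges rapidly for every spectrum.

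Several modifications of RQI aim at a more predictable limit.
Szyld \cite{Szy88} and Beattie and Fox \cite{BF89} confine the eigenvalue to a given interval.
Absil, Sepulchre, Van Dooren, and Mahony \cite{ASVM04} regularize the linear system and observe larger basins.
Friess, Gilbert, and Scheichl \cite{FGS23} run inverse iteration with complex shifts, among them $\theta\pm i\sigma$, the shift that we will use too.
Their experiments show much better targeting than that of RQI, while their convergence theorem is local, with a radius that depends on the gap.
Other quotients, chosen for speed, are studied in \cite{HKU24}.
Global linear rates without gap assumptions are known for shifted QR iterations \cite{HP78,BGS21}, but these results do not prescribe which eigenvalue is obtained.

Selection according to \eqref{measure} is Born's rule in quantum mechanics, and the idea of reaching it through a martingale of repeated partial measurements comes from that field; see Bauer and Bernard \cite{BB11}.
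Closest to us is the work of Chen and Wei \cite{CW20}.
They choose at random between the vectors $\frac12(I\pm e^{i\phi}e^{-i\tau A})\,\bu$, as in phase estimation \cite{Kit95}, and point out that this may also be run as a classical algorithm.
They show that the mean of $\sigma^2$ does not increase, and study the number of steps numerically.
Ben-Or and Eldar \cite{BE13,BE15} use quantum-inspired filters to draw approximately uniform random eigenvectors.
Exponential filters need a total time $\tau$ of order $1/\eps$ for a resolution $\eps$.
Resolvents have been used to evaluate smoothed spectral measures point by point \cite{CHT21}.
Our step may be read as that of \cite{CW20} with an adaptive Cayley transform in place of the exponential.
The martingale mechanism is thus known; what we add is a realization with a single solve, an exact formula for the new residual, and the resulting bounds on the cost.

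The results are arranged as follows.
In Section~\ref{sec:homo} we define the iteration, which has no parameters, and in which a homogeneous Rayleigh quotient determines the splitting.
In Section~\ref{sec:conv} we prove that the quotients $\theta_k$ converge almost surely to a random variable $\Lambda$, and that, for every unit starting vector $\bu_0$,
\[
\Pr(\Lambda\in J)=\|P_J\,\bu_0\|^2, \qquad \E\,\sigma_k\le(\sqrt3/2)^k\,\sigma_0
\]
(Theorem~\ref{thm:law}).
We then show that the speed is governed by entropy (Theorem~\ref{thm:entropy}).
Let $N$ be the number of solves needed for a residual $\eps<\sigma_0$, let $L=\log(\sigma_0/\eps)$, and let $H$ be the entropy of the initial spectral measure at resolution $\eps$.
With an absolute constant $C_0$,
\[
\frac{H-\log 12}{\log 2}\ \le\ \E\,N\ \le\ C_0\ \frac{L+1}{\log\big(2+\frac{L+1}{H+1}\big)}.
\]
As $H\le\log n$, the convergence is superlinear uniformly over all Hermitian matrices of order $n$ and all starting vectors.
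At an isolated eigenvalue it is ultimately quadratic, and a variant with the same limit law is ultimately cubic.
Section~\ref{sec:sens} shows that small errors in the solves add up without being amplified.
Pencils, commuting matrices, and invariant subspaces are the subject of Section~\ref{sec:gep}, and Section~\ref{sec:con} lists what remains open.

Except in Section~\ref{sec:gep}, $A$ may also be a self-adjoint operator, possibly unbounded, on a complex Hilbert space, provided that $\bu_0$ lies in its domain.
The arithmetic is complex, even for real $A$, and it is exact, apart from the solves in Section~\ref{sec:sens}.
Logarithms are natural.

\section{A homogeneous Rayleigh quotient iteration} \label{sec:homo}
Let $\bu$ be a unit vector in the domain of $A$, with $\sigma>0$. We standardize $A$ and solve one linear system:
\begin{equation} \label{solve}
T=\sigma^{-1}(A-\theta I), \qquad \bw=(T-iI)^{-1}\bu=\sigma\,(A-(\theta+i\sigma)I)^{-1}\bu.
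\end{equation}
Take homogeneous coordinates $(\alpha_1,\alpha_2)=(\sin\frac\beta2,\,\cos\frac\beta2)$. Since $T\bw=\bu+i\bw$, the two vectors of \eqref{galerkin}, formed with $T$, are
\begin{equation} \label{split}
\begin{aligned}
\bv_+&=(\alpha_1T+\alpha_2I)\,\bw=\alpha_1\bu+(\alpha_2+i\alpha_1)\,\bw,\\
\bv_-&=(\alpha_2T-\alpha_1I)\,\bw=\alpha_2\bu+i\,(\alpha_2+i\alpha_1)\,\bw.
\end{aligned}
\end{equation}
Both lie in the domain of $A$.

\subsection{Key properties of the splitting}
We use the standardized variable $t=(\xi-\theta)/\sigma$, and write $\av f=\int f(t)\,d\mu(\xi)$. Thus $\av1=\av{t^2}=1$ and $\av t=0$. Define
\begin{equation} \label{cs}
c(t)=\frac{\alpha_1t+\alpha_2}{\sqrt{1+t^2}}, \qquad
s(t)=\frac{\alpha_2t-\alpha_1}{\sqrt{1+t^2}}, \qquad
\bq(t)=\begin{bmatrix}1-t^2\\2t\end{bmatrix}.
\end{equation}
The splitting is described by the two-column matrix $C=[(I-T^2)\,\bw\ \ \ 2\,T\bw]$ and by
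\begin{equation} \label{G}
G=\tfrac12\,C^*C=\frac12\,\Big\langle\frac{\bq\,\bq^T}{1+t^2}\Big\rangle
=\begin{bmatrix}2\operatorname{Im}\omega-1&2\operatorname{Re}\omega\\2\operatorname{Re}\omega&2-2\operatorname{Im}\omega\end{bmatrix},
\qquad \omega=\bu^*\bw.
\end{equation}
For the last equality, note that $\omega=\av{(t+i)/(1+t^2)}$ and $\av t=0$, and that $\operatorname{tr}G=1$ because $\|\bq\|=1+t^2$.
So $G$ is real, positive semidefinite, of unit trace, and available from one inner product.

\begin{proposition} \label{prop:split}
Let $\beta\in\R$, $\be=[\cos\beta,\ \sin\beta]^T$, and $G\be=[a,\ b]^T$. The following statements hold.
\begin{itemize}
\item[(i)] The numbers $p_\pm=\|\bv_\pm\|^2=\frac12(1\pm a)$ are positive.
\item[(ii)] The unit vectors $\bu_\pm=\bv_\pm/\|\bv_\pm\|$ have spectral measures $\mu_+=c^2\mu/p_+$ and $\mu_-=s^2\mu/p_-$. In particular, $p_+\mu_++p_-\mu_-=\mu$.
\item[(iii)] Their Rayleigh quotients and residual norms are
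\[
\theta_\pm=\theta\pm\frac{b}{2p_\pm}\,\sigma, \qquad
\sigma_\pm=\frac{\sqrt{1-\|G\be\|^2}}{2p_\pm}\ \sigma.
\]
\end{itemize}
\end{proposition}

\begin{proof}
By the spectral theorem, $\|P_J\bv_+\|^2=\int_Jc^2\,d\mu$ and $\|P_J\bv_-\|^2=\int_Js^2\,d\mu$.
We have $c^2+s^2=1$ by \eqref{pyth}, and expanding the squares gives
\[
d:=c^2-s^2=\frac{\bq^T\be}{1+t^2}.
\]
Since $\av\bq=\zero$, we get $\av{(1+t^2)\,d}=0$, while \eqref{G} gives $\av{\bq\,d}=2\,G\be$.
These three equations say that $\av d=a$, $\av{t\,d}=b$, and $\av{t^2d}=-a$.
As $c^2$ and $s^2$ equal $\frac12(1\pm d)$,
\begin{equation} \label{moments}
\|\bv_\pm\|^2=\tfrac12(1\pm a), \qquad \bv_\pm^*T\bv_\pm=\pm\tfrac12\,b, \qquad \|T\bv_\pm\|^2=\tfrac12(1\mp a).
\end{equation}
Hence $\|\bv_\pm\|^2+\|T\bv_\pm\|^2=1$, so neither vector vanishes. This proves (i), (ii), and the formula for $\theta_\pm$. Finally,
\[
(p_\pm\,\sigma_\pm/\sigma)^2=\|\bv_\pm\|^2\,\|T\bv_\pm\|^2-(\bv_\pm^*T\bv_\pm)^2=\tfrac14\,(1-a^2-b^2). \qedhere
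\]
\end{proof}

\subsection{The choice of the homogeneous coordinates}
If we continue with $\bu_\pm$ with probability $p_\pm$, the expected residual norm is $\sigma\sqrt{1-\|G\be\|^2}$.
It is smallest when $\be$ is an eigenvector for the largest eigenvalue $g$ of $G$.
Equivalently, $\beta$ minimizes
\[
\|\sin\beta\ (I-T^2)\,\bw-\cos\beta\ 2\,T\bw\|.
\]
This means that $(\sin\beta,\cos\beta)$ is the homogeneous Rayleigh quotient of $\bw$ for the pencil $(2T,\,I-T^2)$, defined as in \cite[Sec.~4]{FH24}; no definiteness is needed for this definition.

From now on we make this choice, with $|\beta|\le\pi/2$ and any fixed rule for ties.
Since $G$ has unit trace, $\frac12\le g\le1$, and Proposition~\ref{prop:split} becomes
\begin{equation} \label{step}
p_\pm=\frac{1\pm g\cos\beta}{2}, \qquad
\theta_\pm=\theta\pm\frac{g\sin\beta}{2p_\pm}\,\sigma, \qquad
\sigma_\pm=\frac{\rho}{2p_\pm}\,\sigma,
\end{equation}
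where
\begin{equation} \label{rho}
\rho=\sqrt{1-g^2}\le\sqrt3/2, \qquad p_+\ge1/2.
\end{equation}
The method is summarized in Algorithm~\ref{algo}.

\begin{algorithm}
\caption{Randomized homogeneous Rayleigh quotient iteration}
\label{algo}
{\bf Input}: Self-adjoint $A$, unit vector $\bu_0$ in its domain\\
{\bf Output}: Approximate eigenpairs $(\theta_k,\bu_k)$ with residual norms $\sigma_k$\\
\begin{tabular}{rl}
& {\bf for} $k=0,1,\dots$\\
{\footnotesize 1}: & \phantom{M} $\theta_k=\bu_k^*A\bu_k$, \ $\sigma_k=\|A\bu_k-\theta_k\bu_k\|$; \ {\bf if} $\sigma_k=0$, {\bf return}, {\bf end}\\
{\footnotesize 2}: & \phantom{M} Solve $(A-(\theta_k+i\sigma_k)I)\,\bw=\sigma_k\bu_k$\\
{\footnotesize 3}: & \phantom{M} Form $G$ from $\omega=\bu_k^*\bw$ by the last expression in \eqref{G}\\
{\footnotesize 4}: & \phantom{M} Find an eigenvector $[\cos\beta,\ \sin\beta]^T$, $|\beta|\le\frac\pi2$, for $\lambda_{\max}(G)$\\
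{\footnotesize 5}: & \phantom{M} $\bv_+=\sin\frac\beta2\ \bu_k+e^{i\beta/2}\,\bw$, \quad $\bv_-=\cos\frac\beta2\ \bu_k+i\,e^{i\beta/2}\,\bw$\\
{\footnotesize 6}: & \phantom{M} Set $\bu_{k+1}=\bv_\pm/\|\bv_\pm\|$ with probability proportional to $\|\bv_\pm\|^2$
\end{tabular}
\end{algorithm}

One might prefer the homogeneous Rayleigh quotient of $\bw$ for $T$ itself, which makes $\bv_+$ and $\bv_-$ orthogonal.
However, for a measure that is symmetric about $\theta$, the pair $(0,1)$ is such a quotient.
It preserves the symmetry, so that $\theta$ never moves.
The pencil $(2T,\,I-T^2)$ breaks the symmetry when this is needed, as the next example shows.

\begin{example} \label{ex}
\rm Let $A=\operatorname{diag}(-2,0,2)$, and let the squared moduli of the entries of $\bu$ be $(\frac y2,\,1-y,\,\frac y2)$, with $0<y<\frac13$.
Then $\theta=0$, $\sigma=2\sqrt y$, and $G=\operatorname{diag}(1-y,\,2y)/(1+y)$, so $\beta=0$.
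With probability $1/(1+y)$, the step replaces $y$ by $y^2$.
Otherwise it produces the weights $(\frac12,0,\frac12)$, at which RQI would stagnate.
There $G=\operatorname{diag}(0,1)$ and $\rho=0$, and one more step gives the eigenvalue $-2$ or $2$, with equal probability.
By Euler's product, the iteration converges to the middle eigenvector with probability
\[
\frac1{1+y}\cdot\frac1{1+y^2}\cdot\frac1{1+y^4}\cdots=1-y,
\]
which is its initial weight.
\end{example}

\section{Convergence analysis} \label{sec:conv}
Let $\mu_k$ and $\rho_k$ be the spectral measure and the factor \eqref{rho} belonging to $\bu_k$.
Let $\calf_k$ be the finite $\sigma$-algebra generated by the first $k$ choices in Line~6.
If $\sigma_k=0$, we put $\bu_{k+1}=\bu_k$ and $\rho_k=0$.
The standard facts about martingales used below may be found in \cite{Wil91}.

\subsection{The law of the limit}

\begin{theorem} \label{thm:law}
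Let $A$ be self-adjoint, and let $\bu_0$ be a unit vector in its domain. Algorithm~\ref{algo} has the following properties.
\begin{itemize}
\item[(i)] $\E\,\sigma_k\le(\sqrt3/2)^k\,\sigma_0$ for all $k$.
\item[(ii)] The quotients $\theta_k$ converge almost surely to a random variable $\Lambda$, whose conditional law given $\calf_k$ is $\mu_k$. In particular, for every Borel set $J$,
\[
\Pr(\Lambda\in J)=\|P_J\,\bu_0\|^2, \qquad \E\,|\theta_k-\Lambda|\le(\sqrt3/2)^k\,\sigma_0.
\]
\item[(iii)] Let $\lambda$ be an eigenvalue with $\bx=P_\lambda\bu_0\ne\zero$. Then $\angle(\bu_k,\bx)\to0$ almost surely on the event $\{\Lambda=\lambda\}$. If $\lambda$ has distance at least $\Delta>0$ to the rest of the spectrum, then
\[
\E\,\big[\tan\angle(\bu_k,\bx)\ \big|\ \Lambda=\lambda\big]\le\frac{(\sqrt3/2)^k\,\sigma_0}{\Delta\,\|\bx\|^2}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
By \eqref{step} and \eqref{rho},
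\begin{equation} \label{contract}
\E\,[\sigma_{k+1}\mid\calf_k]=\rho_k\,\sigma_k\le(\sqrt3/2)\,\sigma_k,
\end{equation}
which gives (i).

Proposition~\ref{prop:split}(ii) shows that $\int f\,d\mu_k$ is a martingale for every $\mu_0$-integrable $f$.
In particular $\theta_k$ is a martingale, and $\E\,\theta_k^2\le\E\int\xi^2d\mu_k=\|A\bu_0\|^2$.
It therefore has an almost sure limit $\Lambda$.
If $f$ is bounded and $1$-Lipschitz, then $|\int f\,d\mu_l-f(\theta_l)|\le\sigma_l$. By (i) and dominated convergence,
\[
\E\,[f(\Lambda)\mid\calf_k]=\lim_{l\to\infty}\E\,\Big[\int f\,d\mu_l\ \Big|\ \calf_k\Big]=\int f\,d\mu_k.
\]
Such functions determine a probability measure, so the conditional law is $\mu_k$.
This also gives $\E\,[\,|\Lambda-\theta_k|\mid\calf_k]\le\sigma_k$, and (ii) is proved.

Since $\bu_k$ is a function of $A$ applied to $\bu_0$, the vector $P_\lambda\bu_k$ is a multiple of $\bx$.
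With $y_k=\sin^2\angle(\bu_k,\bx)$ we thus have $1-y_k=\mu_k(\{\lambda\})=\Pr(\Lambda=\lambda\mid\calf_k)$.
By L\'evy's zero--one law, $y_k\to0$ almost surely on $\{\Lambda=\lambda\}$.
If there is a gap $\Delta$, then
\begin{equation} \label{gap}
\sigma_k^2=\tfrac12\iint(\xi-\xi')^2\,d\mu_k(\xi)\,d\mu_k(\xi')\ge y_k\,(1-y_k)\,\Delta^2.
\end{equation}
Conditioning on $\calf_k$, the integral of $\tan\angle(\bu_k,\bx)$ over $\{\Lambda=\lambda\}$ equals $\E\sqrt{y_k(1-y_k)}\le\E\,\sigma_k/\Delta$.
Division by $\Pr(\Lambda=\lambda)=\|\bx\|^2$ completes the proof.
\end{proof}

The theorem allows continuous spectrum, and the first statement of (iii) allows embedded eigenvalues.
For a matrix, we may also take for $\bu_0$ a uniformly chosen canonical basis vector.
Then $\Pr(\Lambda=\lambda)=\operatorname{tr}(P_\lambda)/n$, so the limit is an exactly uniform draw from the $n$ eigenvalues, counted with multiplicity.

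\subsection{Entropy and the number of solves}
The bound $\rho_k\le\sqrt3/2$ ignores that most steps may be far better.
We now show that a slow step forces the random choices, in that step or the next, to reveal information about $\Lambda$.
Only a limited amount of information is available, and so slow steps are limited in number.

Let $h(x)=-x\log x-(1-x)\log(1-x)$, and let
\[
K(x,y)=x\log\frac xy+(1-x)\log\frac{1-x}{1-y}
\]
be the relative entropy of two Bernoulli distributions.
It is jointly convex, and it satisfies the Pinsker and Hellinger inequalities (see, e.g., \cite[Sec.~2.4]{Tsy09})
\begin{equation} \label{pinsker}
K(x,y)\ge2\,(x-y)^2, \qquad K(x,y)\ge(\sqrt x-\sqrt y)^2+(\sqrt{1-x}-\sqrt{1-y})^2.
\end{equation}
The information revealed by the step from $\bu$ is
\begin{equation} \label{info}
\cali(\bu)=\av{K(c^2,p_+)}=h(p_+)-\av{h(c^2)}\ \in\ [0,\log2].
\end{equation}
For an eigenvector we put $\cali(\bu)=0$.

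\begin{lemma} \label{lem:info}
For every unit vector $\bu$ in the domain of $A$ with $\sigma>0$,
\[
\rho^2\le110\ \cali(\bu)+24\ p_+\,\cali(\bu_+).
\]
\end{lemma}

\begin{proof}
Write $\cali=\cali(\bu)$ and $\|f\|_\mu=\av{f^2}^{1/2}$.
By \eqref{moments}, $\av{t\,(c^2-p_+)}=\frac12\,g\sin\beta$.
The first inequality in \eqref{pinsker} and the Cauchy--Schwarz inequality give
\begin{equation} \label{info-beta}
\cali\ge2\,\|c^2-p_+\|_\mu^2\ge\tfrac12\,g^2\sin^2\beta.
\end{equation}
Let $\kappa=\sqrt{p_-/p_+}$. We have
\[
\sqrt{p_+}\ (|s|-\kappa\,|c|)=\sqrt{p_+}\ (|s|-\sqrt{p_-})-\sqrt{p_-}\ (|c|-\sqrt{p_+}).
\]
By the Cauchy--Schwarz inequality and the second inequality in \eqref{pinsker}, the square of the right-hand side is at most $K(c^2,p_+)$.
Moreover, \eqref{cs} gives $t\,c-s=\alpha_1\sqrt{1+t^2}$. Together,
\begin{equation} \label{twopoint}
\|(|t|-\kappa)\,c\|_\mu\le\|t\,c-s\|_\mu+\|\,|s|-\kappa\,|c|\,\|_\mu\le\sqrt2\ |\alpha_1|+\sqrt{\cali/p_+}.
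\end{equation}

We may assume that $\rho>0$, so that $\sigma_+>0$.
Let primes mark the quantities that belong to $\bu_+$.
By \eqref{step}, the new standardized variable satisfies $\rho\,t'=2p_+t-g\sin\beta$.
Let $V$ be the standard deviation of $|t'|$ under $\mu_+=c^2\mu/p_+$.
It is at most the $L^2(\mu_+)$-distance from $|t'|$ to the constant $2p_+\kappa/\rho$. With \eqref{twopoint},
\[
\rho\,V\le g\,|\sin\beta|+2\sqrt{p_+}\ \|(|t|-\kappa)\,c\|_\mu
\le g\,|\sin\beta|+2\sqrt{2p_+}\ |\alpha_1|+2\sqrt\cali.
\]
Since $\cos\beta\ge0$ and $g\le1$, we have $p_+\le\alpha_2^2$, so the middle term is at most $\sqrt2\,|\sin\beta|$.
From \eqref{info-beta} and $g\ge\frac12$ we obtain
\[
\rho^2\,V^2\le(\sqrt2+4+2)^2\ \cali\le55\ \cali.
\]
If $V^2\ge\frac12$, the claim follows.

Suppose that $V^2<\frac12$. By the Cauchy--Schwarz inequality,
\[
\tfrac12<1-V^2=\Big(\int|t'|\,d\mu_+\Big)^2\le\int\frac{t'^2}{1+t'^2}\,d\mu_+\ \int(1+t'^2)\,d\mu_+=G'_{22}.
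\]
On the other hand, $G'_{22}=\frac12+(g'-\frac12)(\sin^2\beta'-\cos^2\beta')$. Hence $\sin^2\beta'>\frac12$.
Now \eqref{info-beta}, applied to $\bu_+$, gives $\cali(\bu_+)\ge\frac1{16}$.
By \eqref{rho}, $24\,p_+\,\cali(\bu_+)\ge\frac34\ge\rho^2$.
\end{proof}

For $\eps>0$, divide the real line into the cells $J_j=[j\eps,\,(j+1)\eps)$, $j\in\mathbb Z$, and define
\[
H(\eps)=-\sum_j\mu_0(J_j)\log\mu_0(J_j), \qquad N(\eps)=\min\,\{k:\sigma_k\le\eps\}.
\]
Thus $H(\eps)$ is the entropy of the initial spectral measure at resolution $\eps$, and $N(\eps)$ is the number of solves that bring the residual down to $\eps$.
The measure $\mu_0$ has \emph{information dimension zero} \cite{Ren59} if $H(\eps)=o(\log(1/\eps))$ as $\eps\to0$.

\begin{theorem} \label{thm:entropy}
Let $A$ be self-adjoint, let $\bu_0$ be a unit vector in its domain, and let $0<\eps<\sigma_0$.
Write $L=\log(\sigma_0/\eps)$, $H=H(\eps)$, and $N=N(\eps)$. For Algorithm~\ref{algo} the following holds.
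\begin{itemize}
\item[(i)] $(H-\log12)/\log2\le\E\,N\le7L+8$.
\item[(ii)] For every $\eta\in(0,1)$,
\begin{equation} \label{tradeoff}
\E\,N\le1+\frac{L+1}{\log(1/\eta)}+\frac{134\,(H+22)}{\eta^2}.
\end{equation}
Consequently, $\E\,N\le C_0\,(L+1)/\log\big(2+\frac{L+1}{H+1}\big)$ with an absolute constant $C_0$.
\item[(iii)] As $\eps\to0$, we have $\E\,N=o(\log(1/\eps))$ if and only if $\mu_0$ has information dimension zero.
\item[(iv)] For fixed $n$ and $L\to\infty$, we have $\E\,N\le(2+o(1))\,L/\log L$, uniformly over all Hermitian matrices of order $n$ and all starting vectors.
\end{itemize}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:law}(i), $N$ is almost surely finite.

\emph{Step 1: the entropy balance.}
Let $H_k$ be the entropy of $(\mu_k(J_j))_j$, so that $H_0=H$, and let $J_{j_0}$ be the cell containing $\theta_k$.
Gibbs' inequality, with the reference distribution $\frac13\,2^{-|j-j_0|}$, shows that
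\begin{equation} \label{Hk}
H_k\le\log3+\log2\ \sum_j|j-j_0|\,\mu_k(J_j)\le\log3+(1+\sigma_k/\eps)\log2<\infty.
\end{equation}
Let $k<N$, and let $m_j$ be the mean of $c^2$ over $J_j$ with respect to $\mu_k$; cells without mass are omitted.
The numbers $\mu_k(J_j)\,m_j=p_+\mu_+(J_j)$ and $\mu_k(J_j)(1-m_j)=p_-\mu_-(J_j)$ form a joint distribution of a cell and a sign.
Expanding its entropy by the chain rule in both orders yields
\begin{equation} \label{Dk}
D_k:=H_k-\E\,[H_{k+1}\mid\calf_k]=h(p_+)-\sum_j\mu_k(J_j)\,h(m_j)\ \in\ [0,\log2].
\end{equation}
With $N_l=\min(N,l)$, summation gives
\begin{equation} \label{telescope}
\E\sum_{k<N_l}D_k=H-\E\,H_{N_l}.
\end{equation}
Since $\E\,\sigma_{N_l}\le\eps+\E\,\sigma_l$, it follows from \eqref{Hk} that $\limsup_l\E\,H_{N_l}\le\log12$.
Together with $D_k\le\log2$, this proves the lower bound in (i).
From \eqref{telescope} we also get $\E\sum_{k<N}D_k\le H$.

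\emph{Step 2: the information within the cells.}
Let $k<N$ and $r=\eps/\sigma_k<1$.
Since $c^2=\cos^2(\arctan t-\beta/2)$ is $1$-Lipschitz in $t$, it varies by at most $r$ on a cell.
On $J_j$ we may therefore write $c^2=rZ+(1-r)\,z$, with a function $Z$ and a constant $z$ that take values in $[0,1]$.
Let $\bar Z$ be the mean of $Z$ over the cell.
By convexity, $K(c^2,m_j)\le r\,K(Z,\bar Z)$, and the mean of $K(Z,\bar Z)$ is at most $h(\bar Z)\le\log2$.
By \eqref{info} and \eqref{Dk},
\[
\cali(\bu_k)-D_k=\sum_j\int_{J_j}K(c^2,m_j)\,d\mu_k\le\frac{\eps}{\sigma_k}\,\log2.
\]
To sum the right-hand side, fix $j\ge0$ and consider the first time that $\sigma_k$ lies in $(2^j\eps,\,2^{j+1}\eps]$.
By \eqref{contract} and Markov's inequality, the conditional probability that the residual exceeds $2^j\eps$ after $l$ further steps is at most $2\,(\sqrt3/2)^l$.
The expected number of visits to this interval is thus at most $2/(1-\sqrt3/2)<15$.
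Hence $\E\sum_{k<N}\eps/\sigma_k\le15\sum_{j\ge0}2^{-j}=30$.
Adding $\cali(\bu_N)\le\log2$, we find
\[
\E\sum_{k\le N}\cali(\bu_k)\le H+31\log2\le H+22.
\]
For $k<N$, Lemma~\ref{lem:info} gives $\rho_k^2\le110\,\cali(\bu_k)+24\,\E\,[\cali(\bu_{k+1})\mid\calf_k]$.
The event $\{k<N\}$ belongs to $\calf_k$, so
\begin{equation} \label{budget}
\E\sum_{k<N}\rho_k^2\le134\,(H+22).
\end{equation}

\emph{Step 3: counting the steps.}
Put $M_0=1$ and $M_{k+1}=M_k/(2p)$, where $p$ is the probability of the sign chosen in step $k$; if $\sigma_k=0$, put $M_{k+1}=M_k$.
This is a positive martingale with mean one.
Its supremum $M$ satisfies $\Pr(M>x)\le1/x$ by Doob's maximal inequality, and so $\E\log M\le1$.
By \eqref{step},
\[
\sigma_k=\sigma_0\,M_k\,\rho_0\cdots\rho_{k-1}.
\]
Since $\sigma_{N-1}>\eps$, this implies $\sum_{k<N-1}\log(1/\rho_k)\le L+\log M$.
Therefore at most $(L+\log M)/\log(1/\eta)$ indices $k<N-1$ have $\rho_k\le\eta$.
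For $\eta=\sqrt3/2$ these are all the indices, and $1/\log(2/\sqrt3)<7$ gives the upper bound in (i).
For general $\eta$, the number of remaining indices is at most $\eta^{-2}\sum_{k<N}\rho_k^2$, and \eqref{budget} gives \eqref{tradeoff}.

\emph{Step 4: the choice of $\eta$.}
Let $R=(L+1)/(H+1)$. For $R<1$, the second bound in (ii) follows from (i).
For $R\ge1$, take $\eta=(2+R)^{-1/4}$, and use
\[
\frac{H+1}{\eta^2}=(L+1)\,\frac{\sqrt{2+R}}{R}\le\frac{3\,(L+1)}{\log(2+R)}, \qquad 1\le\frac{2\,(L+1)}{\log(2+R)}.
\]
Part (iii) follows from (ii) and the lower bound in (i).
For (iv), note that $H\le\log n$, and take $\eta=L^{-1/2}\log L$ in \eqref{tradeoff}.
\end{proof}

We have not tried to optimize the constants in \eqref{tradeoff}.
The bounds involve the spectrum only through $\sigma_0$ and $H(\eps)$.
A cluster of eigenvalues within one cell counts as a single eigenvalue, however many members it has.

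\subsection{The order of convergence at an isolated eigenvalue}
Once the residual is small compared with the gap, the convergence becomes quadratic.
It can be made cubic by moving the shift closer to the real axis, as is done for inverse iteration in \cite{FGS23}.
We call the following method the \emph{accelerated variant} of Algorithm~\ref{algo}.
Whenever $0<2^k\sigma_k<\sigma_0$, Lines~2--5 are replaced by
\begin{equation} \label{accel}
\gamma_k=2^k\sigma_k^2/\sigma_0, \qquad \bv_+=\gamma_k\,(A-(\theta_k+i\gamma_k)I)^{-1}\bu_k, \qquad \bv_-=\bu_k+i\bv_+.
\end{equation}

\begin{proposition} \label{prop:order}
In the setting of Theorem~\ref{thm:law}, let $\lambda$ be an eigenvalue at distance at least $\Delta>0$ from the rest of the spectrum.
\begin{itemize}
\item[(i)] Almost surely on $\{\Lambda=\lambda\}$, Algorithm~\ref{algo} terminates or satisfies
\[
\limsup_{k\to\infty}\ \sigma_{k+1}/\sigma_k^2\le\sqrt2/\Delta.
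\]
\item[(ii)] The accelerated variant satisfies Theorem~\ref{thm:law}, with $4\sigma_0$ in place of $\sigma_0$ in the bounds.
Almost surely on $\{\Lambda=\lambda\}$, it terminates or satisfies $\sigma_{k+1}=\calo(2^k\sigma_k^3)$, and its R-order is at least three.
\end{itemize}
\end{proposition}

\begin{proof}
Consider an iterate with $\sigma>0$, and put $y=1-\mu(\{\lambda\})$ and $t_\lambda=(\lambda-\theta)/\sigma$.
Since $\av t=0$, the Cauchy--Schwarz inequality on $\R\setminus\{\lambda\}$ gives $(1-y)^2t_\lambda^2\le y\,(1-(1-y)\,t_\lambda^2)$, that is,
\begin{equation} \label{cantelli}
(1-y)\,t_\lambda^2\le y.
\end{equation}
Hence $G_{22}=2\,\av{t^2/(1+t^2)}\le4y$.
From $g\ge1-G_{22}$ and $g\sin^2\beta\le G_{22}$ we get $g\cos\beta\ge g\cos^2\beta\ge1-2G_{22}$. Therefore
\[
p_-\le4y, \qquad \rho^2\le2\,(1-g)\le8y.
\]
Almost surely on $\{\Lambda=\lambda\}$ we have $y_k\to0$, and then $y_k\le(1+o(1))\,\sigma_k^2/\Delta^2$ by \eqref{gap}.
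Also, $\sum_k\sigma_k<\infty$ almost surely, so the probabilities $p_-$ are summable.
By the conditional Borel--Cantelli lemma, the plus sign is chosen in all but finitely many steps.
Since $p_+\to1$, part (i) follows from \eqref{step}.

A step \eqref{accel} is the splitting \eqref{split} with $\beta=0$ and with the scale $\gamma_k$ instead of $\sigma_k$.
It again satisfies $p_+\mu_++p_-\mu_-=\mu_k$.
By the law of total variance, $\E\,[\sigma_{k+1}^2\mid\calf_k]\le\sigma_k^2$, so the expected new residual is at most $\sigma_k<2^{-k}\sigma_0$.
Taking both kinds of step together,
\[
\E\,\sigma_{k+1}\le(\sqrt3/2)\ \E\,\sigma_k+2^{-k}\sigma_0,
\]
and summing a geometric series gives $\E\,\sigma_k\le4\,(\sqrt3/2)^k\sigma_0$.
The rest of the proof of Theorem~\ref{thm:law} is unchanged.

On $\{\Lambda=\lambda\}$, inequality \eqref{cantelli} gives $|\lambda-\theta_k|=\calo(\sigma_k^2)$. In a step \eqref{accel} we thus have
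\[
p_-\le y_k+(\lambda-\theta_k)^2/\gamma_k^2=\calo(\sigma_k^2+4^{-k}),
\]
and again the plus sign is eventually always chosen. Once $|\theta_k-\lambda|\le\Delta/2$,
\[
\|(A-\lambda I)\,\bv_+\|^2=\gamma_k^2\int\frac{(\xi-\lambda)^2}{(\xi-\theta_k)^2+\gamma_k^2}\,d\mu_k(\xi)\le4\,\gamma_k^2\,y_k,
\]
so $\sigma_{k+1}=\calo(\gamma_k\sigma_k)$.
In an ordinary step, $\sigma_{k+1}=\calo(\sigma_k^2)$ and $2^k\sigma_k\ge\sigma_0$.
In both cases, $\sigma_{k+1}=\calo(\sigma_k^2)$ as well as $\sigma_{k+1}=\calo(2^k\sigma_k^3)$.
The first estimate shows that $\tau_k=2^{k/2}\sigma_k\to0$, and the second that $\tau_{k+1}=\calo(\tau_k^3)$.
\end{proof}

\section{Sensitivity analysis} \label{sec:sens}
For large problems, the linear system in Line~2 is often solved only approximately.
Suppose that step $k$ uses a vector $\wt\bw$ with
\begin{equation} \label{inexact}
\|(A-(\theta_k+i\sigma_k)I)\,\wt\bw-\sigma_k\bu_k\|\le\delta_k\,\sigma_k,
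\end{equation}
where $\delta_k$ is a prescribed relative tolerance.
The vector $\wt\bw$ may depend in any way on the preceding steps.
The other lines of Algorithm~\ref{algo} are carried out exactly, with $\wt\bw$ instead of $\bw$.
Although the systems become increasingly ill conditioned, neither the rate nor the law is sensitive to these errors.

\begin{proposition} \label{prop:inexact}
In the setting of Theorem~\ref{thm:law}, let \eqref{inexact} hold with $\delta_k\le\frac1{100}$ for all $k$.
Then $\E\,\sigma_k\le0.93^k\,\sigma_0$, and $\theta_k$ converges almost surely to a point $\Lambda$ of the spectrum.
For every Borel set $J$,
\[
|\E\,\mu_k(J)-\mu_0(J)|\le\sqrt2\,\sum_{j<k}\delta_j, \qquad
|\Pr(\Lambda\in J)-\mu_0(J)|\le\sqrt2\,\sum_{j\ge0}\delta_j.
\]
\end{proposition}

\begin{proof}
Consider one step, and drop the index.
For $\bd=\wt\bw-\bw$, condition \eqref{inexact} reads $\|\bd\|^2+\|T\bd\|^2\le\delta^2$.
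The computed matrix $\wt G$ is symmetric with unit trace, and $\|\wt G-G\|=2\,|\bu^*\bd|\le2\delta$.
The eigenvector $\be$ found in Line~4 therefore satisfies $\|G\be\|\ge\frac12-2\delta$.
Let $\bv_\pm$ be the exact vectors \eqref{split} for this $\be$.
Each computed vector $\wt\bv_\pm$ differs from $\bv_\pm$ by a unimodular multiple of $\bd$. Thus
\[
\nu^2:=\|\wt\bv_+\|^2+\|\wt\bv_-\|^2\ge(1-\sqrt2\,\delta)^2.
\]

Let $S(\bv)=\|\bv\wedge T\bv\|=(\|\bv\|^2\|T\bv\|^2-(\bv^*T\bv)^2)^{1/2}$.
This is $\|\bv\|^2/\sigma$ times the residual norm of $\bv/\|\bv\|$.
By bilinearity of the wedge product and $\|\bv_\pm\|^2+\|T\bv_\pm\|^2=1$,
\[
S(\wt\bv_\pm)-S(\bv_\pm)\le\|\bd\|\,\|T\bv_\pm\|+\|\bv_\pm\|\,\|T\bd\|+\|\bd\|\,\|T\bd\|\le\delta+\tfrac12\delta^2.
\]
By Proposition~\ref{prop:split}(iii), the expected ratio of the new residual norm to the old one is
\[
\frac{S(\wt\bv_+)+S(\wt\bv_-)}{\nu^2}\le\frac{\sqrt{1-(\frac12-2\delta)^2}+2\delta+\delta^2}{(1-\sqrt2\,\delta)^2}<0.93.
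\]
Similarly, $|\wt\bv_\pm^*T\wt\bv_\pm|\le\frac12(1+\delta)^2$, so that $\E\,|\theta_{k+1}-\theta_k|\le2\,\E\,\sigma_k$.
Hence $\theta_k$ converges almost surely. Its distance to the spectrum is at most $\sigma_k$, which tends to zero almost surely.

The pair $(\bv_+,\bv_-)$ is a unit vector at distance at most $\sqrt2\,\delta$ from $(\wt\bv_+,\wt\bv_-)$, so the sine of the angle between these pairs is at most $\sqrt2\,\delta$.
For unit vectors $\bx$, $\by$ and an orthogonal projector $P$, we have $|\,\|P\bx\|^2-\|P\by\|^2|\le\sin\angle(\bx,\by)$, because the nonzero eigenvalues of $\bx\bx^*-\by\by^*$ are $\pm\sin\angle(\bx,\by)$.
With $P=P_J\oplus P_J$ this gives
\[
\big|\,\E\,[\mu_{k+1}(J)\mid\calf_k]-\mu_k(J)\,\big|\le\sqrt2\,\delta_k,
\]
and the first bound follows.
As in the proof of Theorem~\ref{thm:law}, the measures $\E\,\mu_k$ converge weakly to the law of $\Lambda$.
The total variation distance is lower semicontinuous under weak convergence, which gives the second bound.
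\end{proof}

A fixed tolerance of one percent is therefore enough for convergence from every starting vector.
Tolerances with a small sum also keep the law of the limit accurate.

\section{The generalized eigenvalue problem and other extensions} \label{sec:gep}
In this section all operators are matrices.
Let $A$ be Hermitian and $B$ Hermitian positive definite.
Then $B^{-1}A$ is self-adjoint in the inner product $\bx^*B\by$, so all previous results apply to $A\bx=\lambda B\bx$, with norms and angles taken in this inner product.
For $\bu^*B\bu=1$, the step uses
\[
\theta=\bu^*\!A\bu, \qquad (A-(\theta+i\sigma)B)\,\bw=\sigma B\bu, \qquad \omega=\bu^*B\bw,
\]
where $\sigma=\|A\bu-\theta B\bu\|_{B^{-1}}$.
A simple eigenvalue with $B$-normalized eigenvector $\bx$ is found with probability $|\bx^*B\bu_0|^2$.
With exact solves, \eqref{step} supplies each new residual norm in Algorithm~\ref{algo}, so a system with $B$ has to be solved only once, for $\sigma_0$.

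The method also extends to common eigenvectors and to starting subspaces.
The procedure in part (ii) below is the sampling scheme of Hough, Krishnapur, Peres, and Vir\'ag \cite{HKPV06}, with Algorithm~\ref{algo} providing the draws in the unknown eigenbasis.

\begin{proposition} \label{prop:ext}
The following statements hold in exact arithmetic.
\begin{itemize}
\item[(i)] Let $A_1,\dots,A_m$ be commuting Hermitian matrices, and apply one step of Algorithm~\ref{algo} with each of them in turn, skipping a matrix when its residual is zero.
After $k$ cycles, the expected residual norm for each $A_j$ is at most $(\sqrt3/2)^k$ times its initial value.
For each joint eigenspace, with projector $P$, the $m$ Rayleigh quotients converge to its joint eigenvalue with probability $\|P\bu_0\|^2$.
\item[(ii)] Let $A$ be Hermitian with simple eigenvalues and orthonormal eigenvectors $\bx_1,\dots,\bx_n$, and let the $m$ orthonormal columns of $U$ span $\calu_m$.
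For $j=m,\dots,1$, start Algorithm~\ref{algo} from a uniformly chosen member of an orthonormal basis of $\calu_j$, let $\bx$ be its limiting eigenvector, and set $\calu_{j-1}=\calu_j\cap\bx^\perp$.
For each index set $S$ of size $m$, the eigenvectors found are the columns of $X_S=[\bx_l]_{l\in S}$ with probability $|\det(U^*X_S)|^2$.
\end{itemize}
\end{proposition}

\begin{proof}
On a joint eigenspace, each of the matrices acts as a scalar.
By \eqref{pyth}, $\|P\bv_+\|^2+\|P\bv_-\|^2=\|P\bu\|^2$ in every step, so the joint spectral measure is a martingale.
A step with $A_j$ contracts the expected residual for $A_j$ by \eqref{contract}.
By the law of total variance, it does not increase the expected residual for any other matrix.
The proof of Theorem~\ref{thm:law}(ii), with Lipschitz functions on $\R^m$, now gives (i).

Let $\Pi_j$ be the orthogonal projector onto $\calu_j$.
By Theorem~\ref{thm:law}, stage $j$ returns $\bx_l$ with probability $\|\Pi_j\bx_l\|^2/j$; in particular, the dimension drops by one almost surely.
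The vector $\Pi_j\bx_l$ is the component of $\Pi_m\bx_l$ orthogonal to the projections $\Pi_m\bx$ of the eigenvectors found before.
By the Gram--Schmidt formula for a Gram determinant, each ordering of $S$ has probability $\det(X_S^*\,\Pi_mX_S)/m!$.
Summing over the orderings gives (ii).
\end{proof}

Part (i) covers a normal matrix, through solves with its Hermitian and skew-Hermitian parts.
The probability in (ii) is the product of the squared cosines of the principal angles between the starting subspace and the invariant subspace.

\section{Conclusions} \label{sec:con}
After one complex shifted solve, the two factors in the Galerkin condition of the homogeneous Rayleigh quotient split a spectral measure exactly.
With the shift $\theta+i\sigma$, and coordinates taken from a homogeneous Rayleigh quotient, a random choice between the two parts contracts the expected residual by a factor of at most $\sqrt3/2$.
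For every self-adjoint problem, the limit of the resulting iteration is distributed according to the spectral measure of the starting vector.
The expected number of solves is $o(\log(1/\eps))$ precisely when this measure has information dimension zero.

Some questions remain.
The lower bound in Theorem~\ref{thm:entropy} concerns Algorithm~\ref{algo} only, and we have not shown that other randomized methods need as many solves.
The entropy bounds are proved for exact solves and for the basic iteration, not for the accelerated variant.
A full rounding error analysis and a numerical comparison with the methods of \cite{ASVM04,FGS23} are not part of this paper.
Finally, the argument relies on the orthogonality of the eigenspaces, and does not apply to nonnormal matrices.

\end{document}
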